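\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{\LARGE \bf A Percolation Threshold for PI Consensus\\ in Distributed Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed density filters use a proportional-integral (PI) consensus estimator to average the kernels of moving agents.
This work asks when the agents actually agree, given that the same random motion generates both the kernels and the communication links.
We consider $N$ independent, smooth, uniformly elliptic diffusions with positive density $p$ on a flat torus of dimension $n\geq2$, linked within a distance $r\to0$, where $Nr^n\to\lambda$.
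The kernel, the input gain and the horizon are fixed, and the agents start in agreement.
If $\lambda p$ is below the critical intensity of continuum percolation at some place and time, then no consensus gains, however large, make the disagreement vanish.
If $\lambda p$ is above it almost everywhere, then any proportional gain $a$ with $aNr^{n+2}\to\infty$ does, even when a positive fraction of the agents is isolated.
For Brownian agents in steady state and noncritical $\lambda$, we obtain a necessary and sufficient condition involving both gains.
When their mean degree also diverges, we identify the bias.
Each agent's mean estimate is a cloud centered at itself, and integral action only adds a term to the diffusivity that sets the width of the cloud.
\end{abstract}

\section{Introduction}
A swarm that uses its density as feedback needs a copy of that density on board each agent.
Zheng and Lin \cite{zheng2020distributed} observed that a kernel density estimate (KDE) is an average of one kernel per agent.
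They track this average with the PI consensus estimator of \cite{freeman2006stability} and pass the result to a local Kalman filter, where it serves both as the measurement and as the noise covariance; see also \cite{zheng2022distributed}.
Their analysis assumes a connected graph and uses an input-to-state stability (ISS) bound in terms of the time derivative of the inputs.
In their simulation, however, two agents are linked when they are close.
Such a graph need not be connected, and it is correlated with the kernels being averaged.
Moreover, a kernel carried by a diffusing agent has no time derivative.
It is therefore natural to ask what the estimator computes on the graph that the swarm itself generates.

Dynamic average consensus has a well-developed theory when the graph is prescribed \cite{kia2019tutorial}.
On a fixed connected graph, integral action removes the steady-state error for constant inputs \cite{freeman2006stability}.
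A related estimator tracks inputs with bounded derivatives, up to a bounded error, over jointly connected switching graphs \cite{kia2015dynamic}.
For independent and identically distributed random graphs and constant inputs, the PI estimator is asymptotically unbiased \cite{vanscoy2014asymptotic}.
Limits on the scalability of integral action caused by measurement noise are known for static lattices \cite{tegling2019noise}.
None of these settings has inputs and links that are functions of one diffusion.

Mobility has been studied for other network tasks.
It can accelerate gossip averaging of static values \cite{sarwate2012impact}, and detection and broadcast on Brownian proximity graphs are analyzed in \cite{peres2013mobile}.
The closest results to ours concern a random walker on a lattice whose edges refresh independently.
Its mixing time behaves differently in the subcritical regime \cite{peres2015random} and the supercritical regime \cite{peres2020mixing}.
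A similar picture appears in the physics of conduction by moving droplets \cite{grest1986dynamic}.
Those results do not cover the PI estimator, which oscillates, does not preserve positivity, and is not the forward equation of a random walk.

In this work we show that local percolation decides whether a large swarm can agree.
We work on a torus of dimension $n\geq2$, with a fixed kernel, a fixed input gain and a vanishing communication range.
There are three contributions.
(i) For smooth, uniformly elliptic dynamics, which may be nonlinear and time-varying, we prove a percolation threshold for agents that start in agreement.
One subcritical region defeats every choice of consensus gains, while a bounded supercritical degree suffices with a large proportional gain.
(ii) When the degree diverges, we derive a mean-field model for an agent's expected disagreement given its position.
(iii) For Brownian agents in steady state, we characterize all successful gain sequences away from the critical point, and we compute the bias when the degree diverges.
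In particular, Brownian agents in the plane with fixed gains need a mean degree much larger than $\sqrt N$, although order $\log N$ already gives connectivity.

The method is to condition the estimator on the current positions of all agents, as is done for Markov jump linear systems \cite{costa2013continuous}.
The conditional mean has a gradient bound that is independent of $N$ and of the gains.
We then determine whether a function with such a bound can vary across the swarm while being constant on every communication cluster.

Section \ref{sec:prelim} collects notation and two facts about percolation, and Section \ref{sec:problem} poses the problem.
Section \ref{sec:mean} develops the tools.
Section \ref{sec:threshold} proves the threshold and the mean-field model, and Section \ref{sec:steady} treats the steady state.
Section \ref{sec:conclusion} lists what remains open.
The two geometric lemmas are proved in the Appendices.

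\section{Preliminaries}\label{sec:prelim}
\subsection{Continuum percolation}
Take a Poisson process of intensity $\nu$ in $\mathbb{R}^n$, $n\geq2$, and join points at distance less than $1$.
There is a critical intensity $\lambda_c\in(0,\infty)$ with the following properties \cite[Chs.~9--10]{penrose2003random}, \cite{meester1996continuum}.
\begin{itemize}
\item[(P1)] If $\nu<\lambda_c$, the number of points in the cluster of an added point has an exponentially decaying tail.
\item[(P2)] If $\nu>\lambda_c$, there is almost surely exactly one infinite cluster.
\end{itemize}

\subsection{Fields on the configuration space}
Let $\T=\mathbb{R}^n/\mathbb{Z}^n$, and let $X=(X^1,\dots,X^N)$ consist of independent points with a smooth positive density $p$.
A \textit{field} is a map $f:\T^N\to\mathbb{R}^N$, which assigns a number $f_i(X)$ to each agent.
It is \textit{equivariant} if $f_i(X^{\pi(1)},\dots,X^{\pi(N)})=f_{\pi(i)}(X)$ for every permutation $\pi$.
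With $\nabla_j$ the gradient in $X^j$, define
\[
\langle f,g\rangle=\frac1N\sum_i\E[f_ig_i],\qquad
\|\nabla f\|^2=\frac1N\sum_{i,j}\E|\nabla_jf_i|^2,
\]
and $\|f\|^2=\langle f,f\rangle$.
Let $L=L(X)$ be the Laplacian matrix of the graph that joins $i$ and $j$ when $|X^i-X^j|<r$.
For equivariant $f$ of Sobolev class $H^1$,
\begin{align}
\|\nabla f\|^2&=\E|\nabla_1f_1|^2+(N-1)\E|\nabla_2f_1|^2,\label{eq:grad}\\
\langle f,Lf\rangle&=\tfrac{N-1}{2}\,\E\big[(f_1-f_2)^2\mathbf 1_{|X^1-X^2|<r}\big].\label{eq:edge}
\end{align}
We write
\begin{align*}
f^{(1)}(x)&=\E[f_1\mid X^1=x],\\
f^{(2)}(x,x')&=\E[f_1\mid X^1=x,\ X^2=x'].
\end{align*}
A function $\psi$ on $\T$ defines the field $\Psi_i=\psi(X^i)$.

\section{Problem formulation}\label{sec:problem}
The agents move independently on $\T$, $n\geq2$, according to
\begin{equation}\label{eq:sde}
dX^i_t=\boldsymbol v(X^i_t,t)\,dt+\boldsymbol\sigma(X^i_t,t)\,dB^i_t,\quad i=1,\dots,N.
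\end{equation}
Their common density solves the Fokker--Planck equation $\partial_tp=\mathcal A(t)p$, where
\[
\mathcal Ap=-\nabla\cdot(\boldsymbol vp)+\sum_{l,j}\partial_l\partial_j(D_{lj}p),\qquad \boldsymbol D=\tfrac12\boldsymbol\sigma\boldsymbol\sigma^\top.
\]
In \cite{zheng2020distributed}, consensus is run separately at each evaluation point $x_*$ of the KDE.
Fix such a point, and let $u(x)=K_h(x_*-x)$, where $K_h$ is the kernel with bandwidth $h$.
Agent $i$ has the input $z_i=u(X^i_t)$, and the PI estimator is
\begin{equation}\label{eq:PI}
\begin{aligned}
\dot y&=-\alpha(y-z)-aL(X_t)y+bL(X_t)\phi,\\
\dot\phi&=-bL(X_t)y,
\end{aligned}
\end{equation}
with input gain $\alpha>0$ and consensus gains $a,b\geq0$.

\begin{assumption}\label{ass}
The coefficients $\boldsymbol v,\boldsymbol\sigma$ are smooth, $\boldsymbol D\geq D_0I$ for some $D_0>0$, and the initial density is smooth and positive.
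The function $u$ is smooth and is not constant on any open set.
The agents start in agreement: all $y_i(0)$ equal one constant, and $\phi(0)=0$.
\end{assumption}

Assumption \ref{ass} is in force throughout.
It covers the periodized Gaussian kernel, and it makes $p$ smooth and positive on $\T\times[0,T]$.
We fix the dynamics, $u$, $\alpha$ and $T$.
The quantities $r,a,b$ may depend on $N$, and as $N\to\infty$ we assume
\begin{equation}\label{eq:scaling}
r\to0,\qquad Nr^n\to\lambda\in[0,\infty].
\end{equation}
With $|B_1|$ the volume of the unit ball, an agent at $x$ has about $|B_1|Nr^np(x,t)$ neighbors.
We also set
\[
\kappa=c_n(N-1)r^{n+2},\qquad c_n=\frac{|B_1|}{2(n+2)}.
\]

Let $\bar y$ and $\bar z$ be the averages of the $y_i$ and the $z_i$, so that $\bar z$ is the centralized KDE at $x_*$.
With $e_i=y_i-\bar y$,
\[
\frac1N\sum_i(y_i-\bar z)^2=\frac1N\sum_ie_i^2+(\bar y-\bar z)^2 .
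\]
The last term is a lag that does not depend on the network, because $\dot{\bar y}=\alpha(\bar z-\bar y)$.
The network is responsible for the \textit{disagreement}
\[
\mathcal E_T=\int_0^T\frac1N\sum_i\E[e_i(t)^2]\,dt .
\]

\begin{problem}
Determine the ranges $r$ and gains $a,b$ for which $\mathcal E_T\to0$ as $N\to\infty$, and describe the local estimates when it does not.
\end{problem}

\section{Conditional mean dynamics}\label{sec:mean}
From now on, norms of fields at time $t$ use the density $p(\cdot,t)$.
Constants denoted by $C$ do not depend on $N$, $r$, $a$, $b$ or $t$.
Put $\bar u(t)=\int up\,dx$ and $U_i(X)=u(X^i)-\frac1N\sum_ju(X^j)$.
Since $L$ is symmetric and $L\mathbf 1=0$, the pair $(e,\phi)$ solves \eqref{eq:PI} with input $U(X_t)$ and zero initial state.
Define
\[
Y(t,X)=\E[e(t)\mid X_t=X],\quad \Phi(t,X)=\E[\phi(t)\mid X_t=X].
\]
Both fields are equivariant, and their components sum to zero.

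Let $w_l=v_l-p^{-1}\sum_j\partial_j(D_{lj}p)$, so that $\partial_tp=-\nabla\cdot(wp)$.
For fields, write $w\cdot\nabla f=\sum_jw(X^j,t)\cdot\nabla_jf$ and
\[
\mathcal D(f,g)=\frac1N\sum_{i,j}\E\big[\nabla_jf_i\cdot\boldsymbol D(X^j,t)\nabla_jg_i\big].
\]

\begin{lemma}\label{lem:moments}
The fields $Y,\Phi$ belong to $L^2(0,T;H^1)$.
For every time-independent $H^1$ field $f$,
\begin{align}
\tfrac{d}{dt}\langle f,Y\rangle&=-\mathcal D(f,Y)+\langle w\cdot\nabla f,Y\rangle+\alpha\langle f,U-Y\rangle\nonumber\\
&\quad-\langle Lf,aY-b\Phi\rangle,\label{eq:Y}\\
\tfrac{d}{dt}\langle f,\Phi\rangle&=-\mathcal D(f,\Phi)+\langle w\cdot\nabla f,\Phi\rangle-b\langle Lf,Y\rangle.\label{eq:Phi}
\end{align}
Moreover,
\begin{equation}\label{eq:sandwich}
\mathcal E_T\leq\int_0^T\langle U,Y\rangle\,dt\leq\Big(\mathcal E_T\int_0^T\|U\|^2dt\Big)^{1/2},
\end{equation}
and
\begin{multline}\label{eq:energy}
\int_0^T\big(\|Y\|^2+\|\Phi\|^2+\|\nabla Y\|^2+\|\nabla\Phi\|^2\\
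+a\langle Y,LY\rangle\big)dt\leq C\mathcal E_T^{1/2}\leq C .
\end{multline}
\end{lemma}

\begin{proof}
For fixed $N,a,b$, the process $\zeta=(e,\phi)$ is bounded on $[0,T]$ and satisfies
\[
\zeta(t)=\int_0^t\big(M(X_s)\zeta(s)+\alpha(U(X_s),0)\big)ds
\]
with a bounded matrix $M$.
Let $P=\prod_jp(X^j,t)$.
By the Markov property, $(Y,\Phi)P$ is given by Duhamel's formula for the $N$-agent Fokker--Planck equation, with zero initial data and the bounded source $(M(Y,\Phi)+\alpha(U,0))P$.
It is therefore the weak solution of that equation and lies in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$.
The identity $\mathcal A(gp)=\nabla\cdot(p\boldsymbol D\nabla g-gwp)$, used in each variable $X^j$, gives \eqref{eq:Y} and \eqref{eq:Phi}.

Along each sample path the terms containing $b$ cancel in
\[
\tfrac12\tfrac d{dt}(|e|^2+|\phi|^2)=-\alpha|e|^2-ae^\top Le+\alpha U^\top e .
\]
Integrating and taking expectations gives the first inequality in \eqref{eq:sandwich}.
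The second is the Cauchy--Schwarz inequality.
Together they imply $\mathcal E_T\leq C$.

Finally, test the parabolic system with $(Y,\Phi)$.
The terms containing $b$ cancel again, and $\partial_tP=-\sum_j\nabla_j\cdot(wP)$ accounts for the transport terms.
We obtain
\begin{multline}\label{eq:identity}
\tfrac12\tfrac d{dt}(\|Y\|^2+\|\Phi\|^2)+\mathcal D(Y,Y)+\mathcal D(\Phi,\Phi)\\
+\alpha\|Y\|^2+a\langle Y,LY\rangle=\alpha\langle U,Y\rangle .
\end{multline}
The integral of the right side over any interval $[0,t]\subset[0,T]$ is at most $C\mathcal E_T^{1/2}$, which proves \eqref{eq:energy}.
\end{proof}

By \eqref{eq:grad}, a gradient bound limits the influence of any one agent on another.
The next lemma uses this to replace a sum over neighbors by a differential operator.

\begin{lemma}\label{lem:average}
Let $\psi,q$ be smooth functions on $\T$, let $0<\ell\leq1/4$, and let $f\in H^1$ be equivariant.
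Then
\begin{multline}\label{eq:average}
\frac1{\ell^{n+2}}\iint_{|x-x'|<\ell}(\psi(x)-\psi(x'))\,q(x)q(x')f^{(2)}(x,x')\,dx\,dx'\\
=c_n\int q^2\nabla\psi\cdot\nabla f^{(1)}+O\Big(\ell\|f\|+\frac{\|\nabla f\|}{\sqrt{N\ell^n}}\Big).
\end{multline}
In particular,
\begin{equation}\label{eq:LPsi}
\frac{\langle L\Psi,f\rangle}{\kappa}=\int p^2\nabla\psi\cdot\nabla f^{(1)}+O\Big(r\|f\|+\frac{\|\nabla f\|}{\sqrt{Nr^n}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi(x,\xi)=(\psi(x)-\psi(x+\xi))q(x)q(x+\xi)$.
Taylor's formula gives
\[
\int_{|\xi|<\ell}\chi\,d\xi=-c_n\ell^{n+2}\nabla\cdot(q^2\nabla\psi)+O(\ell^{n+3}).
\]
This proves \eqref{eq:average} with $f^{(1)}(x)$ in place of $f^{(2)}(x,x')$.
It remains to treat $g_x=f^{(2)}(x,\cdot)-f^{(1)}(x)$.
Since $\int g_xp=0$, Poincar\'e's inequality gives $\|g_x\|_{L^2}\leq C\|\nabla g_x\|_{L^2}$.
On the ball $|\xi|<\ell$ we have $\chi=-q(x)^2\nabla\psi(x)\cdot\xi+O(\ell^2)$, and integration by parts gives
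\[
\int_{|\xi|<\ell}\xi\,g_x(x+\xi)\,d\xi=\int_{|\xi|<\ell}\frac{\ell^2-|\xi|^2}{2}\nabla g_x(x+\xi)\,d\xi .
\]
Hence $|\int_{|\xi|<\ell}\chi\,g_x(x+\xi)\,d\xi|\leq C\ell^{2+n/2}\|\nabla g_x\|_{L^2}$.
By Jensen's inequality and \eqref{eq:grad}, $\int\|\nabla g_x\|_{L^2}^2dx\leq C\|\nabla f\|^2/N$.
This proves \eqref{eq:average}.
Taking $q=p$ and $\ell=r$ gives \eqref{eq:LPsi}.
\end{proof}

The following two lemmas contain the geometry.
Below the threshold, a smooth profile can be made constant on every cluster at bounded cost in the gradient.

\begin{lemma}\label{lem:sub}
Let $O\subset\T$ be open and let $I\subset[0,T]$ be an interval with $\lambda\sup_{O\times I}p<\lambda_c$.
Let $\psi\in C_c^\infty(O)$.
For large $N$ there is a Lipschitz equivariant field $f$, independent of $t$, such that $L(X)f(X)=0$ for all $X$ and, uniformly in $t\in I$,
\[
\|f-\Psi\|\to0,\qquad \E\Big(\sum_j|\nabla_jf_1|\Big)^2\leq C .
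\]
\end{lemma}

Above the threshold this is impossible, even approximately.

\begin{lemma}\label{lem:super}
Let $\lambda\in(0,\infty]$, $\nu>\lambda_c$ and $\epsilon>0$.
Let $\mu_\nu(t)$ be the volume of $\{x:\lambda p(x,t)\leq\nu\}$.
There is a constant $C_{\epsilon,\nu}$ such that, for all large $N$, all $t\in[0,T]$ and all equivariant $f\in H^1$,
\begin{multline*}
\big|\E[(u(X^1)-\bar u)f_1]\big|\leq\big(\epsilon+C\mu_\nu(t)^{1/4}\big)\big(\|f\|+\|\nabla f\|\big)\\
+C_{\epsilon,\nu}\big(\langle f,Lf\rangle/\kappa\big)^{1/2},
\end{multline*}
where $C$ does not depend on $\epsilon$ or $\nu$.
\end{lemma}

\section{The percolation threshold}\label{sec:threshold}
We now state the main result, for the general dynamics \eqref{eq:sde}.

\begin{theorem}\label{thm:threshold}
Under Assumption \ref{ass} and \eqref{eq:scaling}, the following hold.
\begin{itemize}
\item[(i)] If $\lambda p>\lambda_c$ almost everywhere on $\T\times[0,T]$ and $a\kappa\to\infty$, then $\mathcal E_T\to0$, uniformly in $b\geq0$.
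\item[(ii)] If $\lambda p<\lambda_c$ at some point of $\T\times[0,T]$, then
\[
\liminf_{N\to\infty}\ \inf_{a,b\geq0}\mathcal E_T>0 .
\]
\item[(iii)] If $(a+b)\kappa$ is bounded, then $\liminf_{N\to\infty}\mathcal E_T>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $Y$ is equivariant and $\sum_iY_i=0$, we have $\langle U,Y\rangle=\E[(u(X^1)-\bar u)Y_1]$.
Combining \eqref{eq:sandwich}, Lemma \ref{lem:super} and \eqref{eq:energy} gives
\[
\mathcal E_T\leq C\epsilon+C\Big(\int_0^T\mu_\nu^{1/2}dt\Big)^{1/2}+CC_{\epsilon,\nu}(a\kappa)^{-1/2}.
\]
Let $N\to\infty$, and then let $\epsilon\downarrow0$ and $\nu\downarrow\lambda_c$.
The integral tends to zero by dominated convergence.

(ii) By continuity there are a ball $O$ and an open interval $I\subset(0,T)$ to which Lemma \ref{lem:sub} applies.
Since $u$ is not constant on $O$, we can choose $\psi\in C_c^\infty(O)$ and $\theta\in C_c^\infty(I)$ with
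\begin{equation}\label{eq:c0}
c_0:=\iint\theta(t)\psi(x)(u(x)-\bar u(t))\,p(x,t)\,dx\,dt>0 .
\end{equation}
Multiplying \eqref{eq:Y} by $\theta$ and integrating gives
\begin{multline}\label{eq:test}
\alpha\int\theta\langle f,U\rangle\,dt=\int\Big[\theta\mathcal D(f,Y)-\theta\langle w\cdot\nabla f,Y\rangle\\
+(\alpha\theta-\dot\theta)\langle f,Y\rangle+\theta\langle Lf,aY-b\Phi\rangle\Big]dt .
\end{multline}
Take $f$ from Lemma \ref{lem:sub}.
The left side does not involve the gains and tends to $\alpha c_0$.
The last term on the right vanishes.
The norms $\|f\|$, $\|\nabla f\|$ and $\|w\cdot\nabla f\|$ are bounded on $I$, so \eqref{eq:energy} bounds the other terms by $C\mathcal E_T^{1/4}$.
Thus $\alpha c_0/2\leq C\mathcal E_T^{1/4}$ for all large $N$ and all $a,b$.

(iii) The case $\lambda=0$ is contained in (ii), so let $\lambda>0$.
Choose smooth $\psi$ and $\theta\in C_c^\infty(0,T)$ satisfying \eqref{eq:c0}, and use \eqref{eq:test} with $f=\Psi$.
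By \eqref{eq:LPsi} and \eqref{eq:energy}, the last term contributes at most $C(a+b)\kappa\,\mathcal E_T^{1/4}$.
We conclude as in (ii).
\end{proof}

\begin{remark}
Suppose that the level set $\{\lambda p=\lambda_c\}$ has measure zero.
Then successful gains exist if and only if $\lambda\min p\geq\lambda_c$.
In that case, gains with $b=O(a)$ succeed if and only if $aNr^{n+2}\to\infty$.
For finite $\lambda$, the expected fraction of isolated agents tends to $\int pe^{-\lambda|B_1|p}dx>0$, so the graphs in (i) are far from connected.
\end{remark}

\begin{remark}
Weighting the links does not circumvent (ii).
Replace $aL$ and $bL$ by Laplacians with nonnegative symmetric weights $a_{ij}(t,X_t)$ and $b_{ij}(t,X_t)$ that are measurable, bounded for each $N$, and zero for agents out of range.
Both matrices annihilate the field of Lemma \ref{lem:sub}, and the integral terms still cancel in \eqref{eq:identity}.
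The proof of (ii) uses nothing else about them.
\end{remark}

The next result describes the regime of (iii) when the degree diverges.

\begin{theorem}\label{thm:meanfield}
Let $\lambda=\infty$, $a\kappa\to\bar a<\infty$ and $b\kappa\to\bar b<\infty$.
Then $\E[e_1(t)\mid X^1_t=x]$ and $\E[\phi_1(t)\mid X^1_t=x]$ converge weakly in $L^2(0,T;H^1(\T))$ to the unique weak solution $(F,H)$ in that space of
\begin{align*}
\partial_t(pF)&=\mathcal A(pF)+\alpha p(u-\bar u-F)+\nabla\cdot\big(p^2\nabla(\bar aF-\bar bH)\big),\\
\partial_t(pH)&=\mathcal A(pH)+\bar b\,\nabla\cdot(p^2\nabla F),
\end{align*}
with zero initial data.
\end{theorem}

\begin{proof}
The two conditional means are $Y^{(1)}$ and $\Phi^{(1)}$.
By independence, $\nabla Y^{(1)}=\E[\nabla_1Y_1\mid X^1]$, and likewise for $\Phi$.
Hence \eqref{eq:energy} bounds both in $L^2(0,T;H^1)$.
Take $f=\Psi$ in \eqref{eq:Y} and \eqref{eq:Phi}, and integrate against a smooth $\theta(t)$ with $\theta(T)=0$.
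The input term satisfies $\langle\Psi,U\rangle=(1-\frac1N)\int\psi(u-\bar u)p$.
The terms containing $L$ are given by \eqref{eq:LPsi}, with errors that vanish in $L^1(0,T)$.
All other terms are linear functionals of $Y^{(1)}$ or $\Phi^{(1)}$ that do not depend on $N$.
Every weak limit therefore solves the stated system.
For uniqueness, test the equations for the difference of two solutions with that difference.
The terms containing $\bar b$ cancel as in \eqref{eq:identity}, so $\int(F^2+H^2)p$ is nonincreasing for the difference and stays zero.
\end{proof}

\section{Brownian swarms in steady state}\label{sec:steady}
Integral action is meant to remove errors in the long run, so we now let $T\to\infty$ before $N\to\infty$.
In this section
\begin{equation}\label{eq:BM}
\boldsymbol v=0,\qquad\boldsymbol D=DI,\qquad p\equiv1,
\end{equation}
with a fixed $D>0$.
Put $\mathcal E_\infty=\limsup_{T\to\infty}\mathcal E_T/T$.
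Any other deterministic initial state gives the same $\mathcal E_\infty$.
Indeed, by linearity and the pathwise energy identity, it adds to $e$ a term whose squared norm in $L^2(0,\infty)$ is at most $(|e(0)|^2+|\phi(0)|^2)/(2\alpha)$.

Let $\mathcal V$ be the space of equivariant $H^1$ fields with $\sum_if_i=0$.
Such fields have $\E f_i=0$, so $\|\nabla f\|\geq2\pi\|f\|$.
Define $\|g\|_*=\sup_{0\neq f\in\mathcal V}\langle g,f\rangle/\|\nabla f\|$ and
\[
\mathcal Q(f)=\alpha\|f\|^2+D\|\nabla f\|^2+a\langle f,Lf\rangle+\frac{b^2}{D}\|Lf\|_*^2 .
\]
Expressing a skew coupling through a dual norm in this way is a device from the theory of convection-enhanced diffusion \cite{fannjiang1994convection}.

\begin{theorem}\label{thm:steady}
Under Assumption \ref{ass}, \eqref{eq:scaling} and \eqref{eq:BM}, the following hold.
\begin{itemize}
\item[(i)] For every $N\geq2$, $Y(t)$ converges in $L^2$ to a field $Y_\infty$.
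The number $\beta=\langle U,Y_\infty\rangle$ satisfies
\begin{equation}\label{eq:variational}
\beta=\alpha\max_{0\neq f\in\mathcal V}\frac{\langle U,f\rangle^2}{\mathcal Q(f)},\qquad
\frac{\beta^2}{\|U\|^2}\leq\mathcal E_\infty\leq\beta .
\end{equation}
\item[(ii)] Let $\lambda\neq\lambda_c$. Then $\mathcal E_\infty\to0$ if and only if
\[
\lambda>\lambda_c\quad\text{and}\quad(a+b)Nr^{n+2}\to\infty .
\]
\item[(iii)] Let $\lambda=\infty$. Then, uniformly in $a,b\geq0$,
\[
\big\|Y_\infty^{(1)}-\alpha(\alpha-\Deff\Delta)^{-1}(u-\bar u)\big\|_{L^2(\T)}\to0,
\]
where
\begin{equation}\label{eq:Deff}
\Deff=D+a\kappa+\frac{(b\kappa)^2}{D}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $w=0$.
The stationary form of \eqref{eq:Y} and \eqref{eq:Phi} is
\begin{align}
\mathcal D(f,Y_\infty)+\alpha\langle f,Y_\infty\rangle+\langle Lf,aY_\infty-b\Phi_\infty\rangle&=\alpha\langle f,U\rangle,\label{eq:stat1}\\
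\mathcal D(f,\Phi_\infty)+b\langle Lf,Y_\infty\rangle&=0,\label{eq:stat2}
\end{align}
for all $f\in\mathcal V$.
The coupling is skew, so the system is coercive on $\mathcal V\times\mathcal V$ and has a unique solution by the Lax--Milgram theorem.
The difference $(Y-Y_\infty,\Phi-\Phi_\infty)$ satisfies \eqref{eq:identity} with zero right side.
Its norm therefore decays at least like $e^{-4\pi^2Dt}$.
Dividing \eqref{eq:sandwich} by $T$ now gives the two bounds on $\mathcal E_\infty$.

By \eqref{eq:stat2}, $\Phi_\infty$ is $-b/D$ times the Riesz representative of $LY_\infty$ for the norm $\|\nabla\cdot\|$ on $\mathcal V$.
Substituting this into \eqref{eq:stat1} gives $\mathcal Q(f,Y_\infty)=\alpha\langle f,U\rangle$, where $\mathcal Q(\cdot,\cdot)$ is the symmetric bilinear form of $\mathcal Q$.
The formula for $\beta$ follows from the Cauchy--Schwarz inequality for this form.
We also record that
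\begin{equation}\label{eq:Qbound}
\mathcal Q(Y_\infty)=\alpha\beta\leq\alpha\|U\|^2\leq C .
\end{equation}
Since $D\|\nabla\Phi_\infty\|^2=b^2\|LY_\infty\|_*^2/D$, both $Y_\infty$ and $\Phi_\infty$ are bounded in $H^1$, uniformly in $N,a,b$.

(ii) By \eqref{eq:variational}, $\mathcal E_\infty\to0$ if and only if $\beta\to0$.
For $f\in\mathcal V$,
\[
D\|\nabla f\|^2+\frac{b^2}D\|Lf\|_*^2\geq2b\|\nabla f\|\|Lf\|_*\geq2b\langle f,Lf\rangle .
\]
Thus \eqref{eq:Qbound} gives $(a+2b)\langle Y_\infty,LY_\infty\rangle\leq C$.
If $\lambda>\lambda_c$ and $(a+b)\kappa\to\infty$, Lemma \ref{lem:super} with $\lambda_c<\nu<\lambda$ shows that $\beta\to0$.

If $\lambda<\lambda_c$, apply Lemma \ref{lem:sub} with $O=\T$ and $\psi=u$, and subtract from the resulting field the average of its components.
This gives $f\in\mathcal V$ with $Lf=0$, $\mathcal Q(f)\leq C$ and $\langle U,f\rangle\to\int(u-\bar u)^2>0$.
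By \eqref{eq:variational}, $\beta$ stays bounded away from zero for all gains.

If $\lambda>\lambda_c$ and $(a+b)\kappa$ is bounded along a subsequence, take $f=U$.
By \eqref{eq:LPsi} with $\psi=u$, both $\langle U,LU\rangle$ and $\|LU\|_*$ are at most $C\kappa$.
Hence $\mathcal Q(U)\leq C$, and $\beta$ stays bounded away from zero along that subsequence.

(iii) Fix a real eigenfunction $\psi$ with $-\Delta\psi=\omega\psi$ and $\omega>0$.
Put $s=\int\psi Y_\infty^{(1)}$, $s'=\int\psi\Phi_\infty^{(1)}$, $A=a\kappa$ and $B=b\kappa$.
In \eqref{eq:stat1} and \eqref{eq:stat2}, let $f$ be $\Psi$ minus the average of its components.
That average contributes to none of the terms.
By \eqref{eq:LPsi} and the uniform $H^1$ bounds,
\begin{align*}
(\alpha+D\omega+A\omega)s-B\omega s'&=\alpha\textstyle\int\psi u+(1+A+B)\,o(1),\\
D\omega s'+B\omega s&=B\,o(1),
\end{align*}
where $o(1)$ is uniform in the gains.
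Eliminating $s'$ gives
\[
(\alpha+\Deff\omega)s=\alpha\textstyle\int\psi u+(1+A+B+B^2)\,o(1).
\]
Since $1+A+B+B^2\leq C(\alpha+\Deff\omega)$, each Fourier coefficient of the difference in (iii) tends to zero uniformly in the gains.
Both functions have mean zero and are bounded in $H^1(\T)$, so the difference tends to zero in $L^2$.
\end{proof}

\begin{remark}
In steady state $\bar y=\bar u+O(N^{-1/2})$ in root mean square.
Part (iii) therefore says that, to leading order, an agent at $x$ expects the value $(K_h*\varrho)(x_*-x)$ at the evaluation point $x_*$.
Here $\varrho=\alpha(\alpha-\Deff\Delta)^{-1}\delta_0$ is a probability density with length scale $(\Deff/\alpha)^{1/2}$.
The swarm is uniform, but each agent sees a cloud centered at itself.
The last term of \eqref{eq:Deff} has the same form as Taylor dispersion \cite{taylor1953dispersion}.
It is finite because motion carries the integrator states away from the places where they were accumulated.
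As a function of $D$, $\Deff$ is smallest at $D=b\kappa$, so faster motion first increases the bias and then reduces it.
\end{remark}

\begin{remark}
For fixed gains $a,b>0$, part (ii) requires a mean degree much larger than $N^{2/(n+2)}$.
Suppose instead that $\log N\ll Nr^n\ll N^{2/(n+2)}$.
The graph at any fixed time is then connected with probability tending to one \cite{penrose2003random}, and the estimator would converge exactly if the agents were frozen \cite{freeman2006stability}.
For moving agents $\kappa\to0$ and $\Deff\to D$.
The limiting bias is the same as with no communication at all.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For diffusing agents on a torus, the consensus stage of the distributed density filter has a threshold at the critical intensity of continuum percolation.
Connectivity is not needed above the threshold, and no consensus gains compensate for a region below it.
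For Brownian agents in steady state with diverging degree, integral action has the same limiting effect on the bias as an additional diffusivity.

Two cases are not decided here.
The first is $\lambda p\geq\lambda_c$ with equality on a set of positive measure.
The second is a supercritical swarm with $a\kappa$ bounded and $b\kappa\to\infty$, which is settled only in the Brownian steady state.
Reflecting boundaries, shrinking bandwidths, and the propagation of the bias through the Kalman stage are left for future research.

\section*{Appendices: proofs of the geometric lemmas}
\subsection*{A. Proof of Lemma \ref{lem:sub}}
Let $\bar p=\sup_{O\times I}p$.
Choose $\lambda'>\lambda$ and $\delta\in(0,\frac12)$ with $(1+2\delta)^{n+1}\lambda'\bar p<\lambda_c$.
Put $s=(\lambda'/N)^{1/n}$ and $s_+=(1+2\delta)s$, so that $s\geq r$ for large $N$.
Let $\mathcal C_i(\rho)$ be the cluster of agent $i$ when the communication range is $\rho$, and define
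\[
m_i(\rho)=\max_{j\in\mathcal C_i(\rho)}\psi(X^j),\qquad
f_i=\frac1{\delta s}\int_s^{(1+\delta)s}m_i(\rho)\,d\rho .
\]
This field is equivariant.
Neighbors at range $r$ have the same cluster at every range $\rho\geq s$, so $Lf=0$.

Let $\Lambda=\max|\nabla\psi|$.
Set $Z_i=|\mathcal C_i(s_+)|$ if this cluster has an agent in $\operatorname{supp}\psi$, and $Z_i=0$ otherwise.
The function $m_i$ is nondecreasing, and
\begin{equation}\label{eq:osc}
0\leq m_i(\rho)-\psi(X^i)\leq\Lambda s_+Z_i\qquad(0<\rho\leq s_+).
\end{equation}
Move every agent by at most $\epsilon\leq\delta s/2$.
Distances change by at most $2\epsilon$, so the new value of $m_i(\rho)$ lies between $m_i(\rho-2\epsilon)-\Lambda\epsilon$ and $m_i(\rho+2\epsilon)+\Lambda\epsilon$.
Averaging in $\rho$ and using \eqref{eq:osc}, we see that $f_i$ changes by at most $\Lambda\epsilon+2\epsilon\Lambda s_+Z_i/(\delta s)$.
Hence $f$ is Lipschitz and, almost everywhere,
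\[
\sum_j|\nabla_jf_i|\leq C(1+Z_i),\qquad|f_i-\psi(X^i)|\leq CsZ_i .
\]
It remains to bound $\E Z_1^2$.
A cluster $\mathcal C$ that meets $\operatorname{supp}\psi$ contributes $|\mathcal C|^3$ to $\sum_iZ_i^2$.
By exchangeability,
\[
\E Z_1^2\leq\E\big[|\mathcal C_1(s_+)|^3\,\mathbf 1_{X^1\in\operatorname{supp}\psi}\big].
\]
Choose $\rho_0\in(0,1/4)$ such that $B(x,\rho_0)\subset O$ for all $x\in\operatorname{supp}\psi$, and condition on $X^1=x$.
Except with probability $e^{-cN}$, the other agents can be included in a Poisson process of intensity $(1+\delta)Np$.
Its restriction to $B(x,\rho_0)$ can in turn be included in a homogeneous Poisson process on $\mathbb R^n$ of intensity $(1+\delta)N\bar p$.
After lengths are divided by $s_+$, this process has a fixed subcritical intensity.

By (P1), the cluster of $x$ in the homogeneous process has a bounded third moment.
It has fewer than $\rho_0/s_+-1$ points except with probability $Ce^{-c/s}$.
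In that case it stays at distance more than $s_+$ from the boundary of the ball, and so it contains $\mathcal C_1(s_+)$.
On the two exceptional events we use $|\mathcal C_1(s_+)|\leq N$.
Since $1/s$ is of order $N^{1/n}$, their contribution is bounded, and $\E Z_1^2\leq C$. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{lem:super}}
The idea is that two nearby agents can be moved a short distance to touch a common cluster.
The gradient controls the effect of the move, and $\langle f,Lf\rangle$ controls the change along the cluster.
We first assume $\lambda<\infty$.

We use a number $\delta\in(0,1)$ and positive integers $k_1,k_2,k_3$, chosen in this order, with $k_1$ dividing $k_2$ and $k_3\geq4k_2$.
Put $\ell=k_2r$, and take $k_2$ large enough that $N\ell^n\geq1$ for large $N$.
For $z\in\T$, let $Q_z$ and $Q_z^+$ be the cubes centered at $z$ with sides $4\ell$ and $k_3r$.
Tile $Q_z$ by \textit{cells} of side $k_1r$.
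Let $\eta=(X^3,\dots,X^N)$ and
\[
g(x,x')=(f_1-f_2)(x,x',\eta).
\]
Equivariance gives $g(x',x)=-g(x,x')$.
Write $\E'$ and $\mathbb P'$ for expectation and probability over $\eta$ and an independent uniform $z$, and $\avg$ for a Lebesgue average.
The constant $C$ is independent of $\delta$, $\nu$ and the $k_j$.
The constant $C_1$ may depend on $k_1$, and $C_3$ on all of these parameters.

\textit{Step 1: reduction to nearby pairs.}
Solve $-\Delta\psi=(u-\bar u)p$ on $\T$.
Then $\int\nabla\psi\cdot\nabla f^{(1)}=\E[(u(X^1)-\bar u)f_1]$.
Apply \eqref{eq:average} with $q=1$.
By antisymmetry, $f^{(2)}$ on its left side can be replaced by $\frac12\E_\eta g$.
If $|x-x'|<\ell$, then $|\psi(x)-\psi(x')|\leq C\ell$, and the set of $z$ with $x,x'\in Q_z$ has volume at least $\ell^n$.
Therefore
\begin{multline}\label{eq:step1}
|\E[(u(X^1)-\bar u)f_1]|\leq\frac C\ell\,\E'\avg_{Q_z\times Q_z}|g|\\
+C\ell\|f\|+C(N\ell^n)^{-1/2}\|\nabla f\| .
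\end{multline}

\textit{Step 2: good cubes.}
Call $(z,\eta)$ \textit{good} if some set of points of $\eta$ in $Q_z^+$ is connected at range $r$ and meets at least a fraction $1-\delta$ of the cells.
Otherwise call it \textit{bad}.
Adding points preserves goodness.

Divide lengths by $r$ and consider first a Poisson process of intensity $\nu$.
By (P2), we can choose $k_1$ so that the infinite cluster misses a given cell with probability at most $\delta^2$.
For any $k_2$, Markov's inequality shows that it meets a fraction at least $1-\delta$ of the cells with probability at least $1-\delta$.
Its finitely many points in $Q_z$ are joined by finite paths.
For large $k_3$, these paths lie in $Q_z^+$ with probability at least $1-\delta$.

The rescaled restriction of $\eta$ to $Q_z^+$ converges in total variation to a Poisson process of intensity $\lambda p(z,t)$, uniformly in $z$ and $t$.
This follows from the Poisson approximation of the binomial law and the uniform continuity of $p$.
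Outside a set of $z$ of volume $\mu_\nu(t)$, that intensity exceeds $\nu$.
Thus, for large $N$,
\begin{equation}\label{eq:bad}
\mathbb P'(\text{bad})\leq3\delta+\mu_\nu(t).
\end{equation}

\textit{Step 3: an estimate in one cube.}
Put
\[
\Gamma=\Big(\avg_{Q_z\times Q_z}|\nabla g|^2\Big)^{1/2},\qquad S_z=\sum|f_i-f_j|,
\]
where the sum runs over the links of the full configuration with both ends in $Q_z^+$.
Since $g$ is antisymmetric, its average over $Q_z\times Q_z$ is zero.
Poincar\'e's inequality gives
\begin{equation}\label{eq:poincare}
\Big(\avg_{Q_z\times Q_z}g^2\Big)^{1/2}\leq C\ell\,\Gamma .
\end{equation}

Suppose that $(z,\eta)$ is good, and let $q,q'$ be cells met by the connected set.
Let $R\subset q\times q'$ consist of the pairs whose two points are both within distance $r$ of that set.
Then $|R|\geq cr^{2n}$.
For $(x,x')\in R$, agents $1$ and $2$ are joined by a path in $Q_z^+$, so $|g|\leq S_z$.
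The $L^1$ Poincar\'e inequality on $q\times q'$ now gives
\[
\avg_{q\times q'}|g|\leq\avg_R|g|+C_1r\avg_{q\times q'}|\nabla g|
\leq C_1\avg_{q\times q'}(S_z+r|\nabla g|).
\]
The remaining pairs of cells fill a fraction at most $2\delta$ of $Q_z\times Q_z$.
On those pairs, and on the bad event, we use the Cauchy--Schwarz inequality and \eqref{eq:poincare}.
In all cases,
\begin{multline}\label{eq:step3}
\avg_{Q_z\times Q_z}|g|\leq C_1\avg_{Q_z\times Q_z}S_z+C_1r\Gamma\\
+C\ell\,\Gamma\big(\sqrt\delta+\mathbf 1_{\text{bad}}\big).
\end{multline}

\textit{Step 4: expectations.}
The gradient of $f$ may concentrate on crowded configurations, so we introduce a weight.
Let $W=1+m/(N\ell^n)$, where $m$ is the number of points of $\eta$ in the cube of side $12\ell$ centered at $z$.
Then $\E'W^2\leq C$.
Let $\mathcal N=\{j\neq1:|X^j-X^1|_\infty\leq4\ell\}$.
If $X^1,X^2\in Q_z$, then $2\in\mathcal N$ and $|\mathcal N|\leq N\ell^nW$.
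Integrating in $z$ and using the symmetry between agents $1$ and $2$, we get
\[
\E'\frac{\Gamma^2}W\leq\frac C{\ell^n}\E|\nabla_2f_1|^2+CN\,\E\Big[|\nabla_1f_1|^2\frac{\mathbf 1_{2\in\mathcal N}}{|\mathcal N|}\Big],
\]
with the ratio read as zero when $\mathcal N$ is empty.
Since $f_1$ is symmetric in agents $2,\dots,N$, the last expectation is at most $\E|\nabla_1f_1|^2/(N-1)$.
By \eqref{eq:grad} and $N\ell^n\geq1$, the right side is at most $C\|\nabla f\|^2$.
Two applications of the Cauchy--Schwarz inequality show that, for every event $G$,
\begin{equation}\label{eq:Gamma}
\E'[\Gamma\mathbf 1_G]\leq C\|\nabla f\|\,\mathbb P'(G)^{1/4}.
\end{equation}

Next let $m_z$ be the number of agents in $Q_z^+$, and let $V_z=\sum(f_i-f_j)^2$ over the same links as in $S_z$.
Then $S_z\leq m_zV_z^{1/2}$, and $S_z$ is invariant under relabeling.
Hence
\begin{align*}
\E'\avg_{Q_z\times Q_z}S_z&\leq\frac C{\ell^{2n}}\int\E[S_z\mathbf 1_{X^1,X^2\in Q_z}]\,dz\\
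&\leq\frac C{(N\ell^n)^2}\int\E[m_z^3V_z^{1/2}]\,dz .
\end{align*}
Since $Nr^n$ is bounded, we have $\E m_z^6\leq C_3$ and
\[
\int\E V_z\,dz\leq(k_3r)^nN\langle f,Lf\rangle\leq C_3\langle f,Lf\rangle .
\]
It follows that
\begin{equation}\label{eq:S}
\E'\avg_{Q_z\times Q_z}S_z\leq C_3\langle f,Lf\rangle^{1/2}.
\end{equation}

\textit{Step 5: conclusion.}
By \eqref{eq:bad} and \eqref{eq:step3}--\eqref{eq:S}, the right side of \eqref{eq:step1} is at most
\begin{multline*}
\Big(C\delta^{1/4}+C\mu_\nu(t)^{1/4}+\frac{C_1}{k_2}+\frac C{\sqrt{N\ell^n}}\Big)\|\nabla f\|\\
+C\ell\|f\|+\frac{C_3}r\langle f,Lf\rangle^{1/2}.
\end{multline*}
Choose $\delta$ small, then $k_1$ as in Step 2, then $k_2$ large, and then $k_3$ as in Step 2.
We have $N\ell^n\to\lambda k_2^n$, $\ell\to0$ and $\kappa/r^2\to c_n\lambda$.
This proves the lemma for $\lambda<\infty$.

If $\lambda=\infty$, choose $\lambda'<\infty$ with $\lambda'\min p>\nu$, and put $N'=\lceil\lambda'r^{-n}\rceil$.
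For large $N$ we have $N'\leq N$.
Freeze the agents $N'+1,\dots,N$, apply the case just proved to $(f_1,\dots,f_{N'})$, and average over the frozen positions.
On average, the restriction preserves $\|f\|^2$, does not increase $\|\nabla f\|^2$ by \eqref{eq:grad}, and preserves $\langle f,Lf\rangle/\kappa$ by \eqref{eq:edge}.
Jensen's inequality completes the proof. \hfill$\blacksquare$

\end{document}
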